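\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Prescribed-Time Super-Twisting Control of Constrained Euler--Lagrange Systems with the Optimal Dimension-Free Feasibility Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A manipulator with bounded torques can reach its reference by a deadline only if its actuators are strong enough. This study determines how much strength is needed when the dynamics are unknown and the disturbance is merely bounded. For a constant mass matrix, each joint needs its disturbance bound plus an explicit inertial demand $D_i$, even if the plant and the disturbance are known in advance. We give a generalized super-twisting controller for Euler--Lagrange systems that uses only the torque limits and a bound on the conditioning of the mass matrix. It meets the deadline whenever each joint has its load bound, plus $\Lambda D_i$ with $\Lambda=1.2204\ldots$, plus a slack that the designer can make arbitrarily small. The full tracking error then stays below the prescribed bound after the deadline, with continuous torque, bounded gain and no reset. No deterministic causal controller achieves a smaller coefficient in all dimensions, even if the mass matrix is constant and known to within an arbitrarily small error. For $n$ joints the best coefficient is $\Lambda-O(n^{-2})$. If friction is dissipative and the torque limits exceed the load bound and the slack, the controller also recovers from every initial state after a number of resets bounded independently of that state.
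\end{abstract}

\noindent\textbf{Keywords:} Euler--Lagrange systems, actuator saturation, prescribed-time convergence, super-twisting control, minimal projections

\section{INTRODUCTION}
A manipulator that handles payloads is often required to be on its reference trajectory by a fixed time. Its torques are limited, its inertia is poorly known, and its load changes abruptly. The super-twisting algorithm (STA) \cite{Levant} is attractive for such Euler--Lagrange (EL) systems because its control action is continuous, but its classical analysis needs a bounded disturbance derivative. Kashyap and Keshavan \cite{KK} recently proposed a saturated multivariable STA for disturbances that are only bounded. Their Theorem~3.1 states that, under a feasibility condition, the sliding variable satisfies $\norm{s(t)}<\varepsilon$ for $t\ge t_c+t_1^k$, where $t_c$ is the prescribed time and $t_1^k$ is the instant of a barrier reset. That theorem does not bound the number of resets or the time of the last one. Its feasibility condition involves the unknown closed-loop trajectory and, with the constants as printed, cannot be satisfied (Remark~2). It therefore leaves open how much control authority a deadline requires.

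\begin{table}[t]
\centering\small
\caption{Scope of related designs. ``Deriv.-free'' means that the disturbance need not be differentiable. ``Envelope'' means that the transient is prescribed through a time-varying error bound.}
\label{tab:qual}
\begin{tabular}{|l|c|c|c|c|l|}
\hline
Scheme & Multivar. & Input sat. & Deriv.-free & Deadline & Feasibility of the deadline\\
\hline\hline
Barrier STA \cite{Obeid} & No & No & No & No & --\\
Conditioned STA \cite{Seeber} & No & Yes & No & No & --\\
Bounded funnel law \cite{Das} & Yes & Yes & Yes & Envelope & sufficient condition\\
Radial feedback \cite{Dong} & Yes & Yes & Yes & Envelope & sufficient condition\\
Multivariable STA \cite{KK} & Yes & Yes & Yes & $t_c+t_1^k$, for $s$ & see Remark 2\\
\hline\hline
Proposed \eqref{policy} & Yes & Yes & Yes & $t_c$, full state & best dimension-free constant\\
\hline
\end{tabular}
\end{table}

The other designs in Table~\ref{tab:qual} do not settle this question either. Barrier and anti-windup versions of the STA \cite{Obeid,Seeber} impose no deadline. Input-constrained funnel control \cite{Berger} relaxes the error bound during saturation. Prescribed-time designs based on control Lyapunov or barrier functions \cite{Garg,Gadginmath} use a model. For unknown EL systems, Das and Jagtap \cite{Das} give sufficient conditions on the torque limits. Dong, Guo and Berger \cite{Dong} also compare their sufficient input level with the minimum that the plant needs to respect a state constraint; in their scalar example the ratio is about seven. We know of no earlier condition for uncertain multivariable EL systems that is matched by a lower bound for all causal controllers. The contributions are as follows.

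\begin{enumerate}
\item \emph{Full-state convergence at the prescribed time.} Under a joint-by-joint condition that involves no closed-loop signal, a saturated STA keeps the position error, velocity error and sliding variable below $\varepsilon$ for all $t\ge t_c$, and no reset occurs (Theorem~\ref{thm:main}(a)). For constant inertia, the condition differs from a necessary one (Lemma~2) only by the factor $\Lambda=1.2204\ldots$ on the inertial term and an arbitrarily small slack.

\item \emph{Optimality of the constant.} For $n\ge4$ joints, no deterministic causal controller can replace $\Lambda$ by a number below an explicit $\Lambda_n>1$, and $\Lambda_n\to\Lambda$ (Theorem~\ref{thm:lower}). This holds for constant mass matrices in any neighborhood of a given one. When a constant mass matrix is known exactly, the coefficient is $1$.

\item \emph{A bound on the number of resets.} With dissipative friction and a positive torque margin, the error bound is reached in finite time from every initial state. The number of resets has an explicit bound that does not depend on that state (Theorem~\ref{thm:main}(b)).
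\end{enumerate}

The controller is a modification of the one in \cite{KK}, and its feedback part is built from known ideas. These are the fractional-power integral term \cite{Mei,KK}, barrier adaptation \cite{Obeid}, conditioning of the integrator \cite{Seeber}, and shifting the sliding variable by a planned transient \cite{Utkin,Becerra}. The Lyapunov function is the usual inertia-weighted one \cite{Slotine}. The number $\Lambda$ is the norm of the minimal projection of $L^1[-1,1]$ onto the affine functions, found by Franchetti and Cheney \cite{FC}, and our transient is the adjoint form of that projection. Hiding a parameter error inside the disturbance is a familiar device in adversarial lower bounds; see, e.g., \cite{Ho}. What is new is that this projection constant is the exact price of not knowing the inertia. All facts about $\Lambda$ that we use are proved below.

Section~2 constructs the transient and states the problem. Section~3 gives the feasibility condition, the controller and both theorems. Section~4 makes quantitative comparisons, and Section~5 concludes.

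\section{Preliminaries}
\subsection{Notations, Definitions and Lemmas}
We write $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm, and $w_i$ or $[w]_i$ for the $i$th entry of a vector. For $a>0$, let $\lceil w\rfloor^a=\norm{w}^{a-1}w$, with $\lceil0\rfloor^a=0$. Solutions are understood in the Carath\'eodory sense, and relations involving derivatives hold almost everywhere. The following norm on $\R^2$ is used throughout:
\begin{equation}\label{N}
N(a,b)=\tfrac12\Bigl(|b|+\sqrt{a^2+b^2}\Bigr).
\end{equation}

Let $p:[0,T]\to\R^n$ have a Lipschitz derivative, with $p(0)=e_0$ and $\dot p(0)=\dot e_0$. Put $\theta=2t/T-1$ and
\begin{equation}\label{y}
y_1=-\frac{2\dot e_0}{T},\qquad y_2=\frac{4e_0}{T^2}+\frac{2\dot e_0}{T}.
\end{equation}
Dots always denote derivatives in $t$. Integration by parts gives
\begin{equation}\label{moments}
\int_{-1}^1\ddot p\,d\theta=y_1+\frac{2\dot p(T)}{T},\qquad
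\int_{-1}^1\theta\,\ddot p\,d\theta=y_2+\frac{2\dot p(T)}{T}-\frac{4p(T)}{T^2}.
\end{equation}
Thus $p(T)=\dot p(T)=0$ exactly when these two \emph{moments} of $\ddot p$ equal $y_1$ and $y_2$.

\emph{Definition 1:} The constants $c>0$ and $\Lambda>1$ are defined by
\begin{equation}\label{Lambda}
\int_0^1\frac{c\,d\theta}{\sqrt{c^2+\theta^2}}
=\frac12+\int_0^1\frac{\theta^2\,d\theta}{\sqrt{c^2+\theta^2}}=\frac1\Lambda .
\end{equation}
As $c$ runs over $(0,\infty)$, the first expression increases from $0$ to $1$ and the second decreases from $1$ to $1/2$. Hence $c$ exists and is unique. Numerically, $c\approx0.7350$ and $\Lambda\approx1.2204$. Adding $c$ times the first expression to the second gives
\begin{equation}\label{J}
\Lambda=\frac{1+c}{\frac12+J},\qquad J:=\int_0^1\sqrt{c^2+\theta^2}\,d\theta\approx0.9217 .
\end{equation}

\emph{Lemma 1:} Let $p(0)=e_0$, $\dot p(0)=\dot e_0$ and, on $[0,T]$,
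\begin{equation}\label{plan}
\ddot p=\phi_1(\theta)y_1+\phi_2(\theta)y_2,\qquad
\phi_1=\frac\Lambda2\frac{c}{\sqrt{c^2+\theta^2}},\qquad
\phi_2=\frac\Lambda2\Bigl(\frac{\theta}{\sqrt{c^2+\theta^2}}+\sgn\theta\Bigr).
\end{equation}
Then $p(T)=\dot p(T)=0$, and
\begin{equation}\label{planbounds}
|w^\top\ddot p|\le\Lambda N(w^\top y_1,w^\top y_2)\quad\forall w\in\R^n,\qquad
\norm{\dot p}\le\norm{\dot e_0}+\frac{2\norm{e_0}}{T}.
\end{equation}

\emph{Proof:} The function $\phi_1$ is even and $\phi_2$ is odd. By \eqref{Lambda}, their moments are $(1,0)$ and $(0,1)$, so \eqref{moments} gives the terminal values. The Cauchy--Schwarz inequality gives $|a\phi_1+b\phi_2|\le\Lambda N(a,b)$, which is the first bound.

For the second bound, let $\Phi_j(\theta)=\int_{-1}^\theta\phi_j$. Then
\[
\dot p=(1-\Phi_1+\Phi_2)\dot e_0+2\Phi_2e_0/T,\qquad 0\le\Phi_1\le1.
\]
Since $\phi_2$ is positive and increasing on $(0,1)$, Chebyshev's integral inequality gives $\int_0^1\phi_2\le2\int_0^1\theta\phi_2=1$. Hence $-1\le\Phi_2\le0$, and the bound follows. \hfill$\square$

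The first bound in \eqref{planbounds} holds for all $w$ at once. It therefore applies to every row of a mass matrix that the controller does not know.

\subsection{Problem Statement}
As in \cite{KK}, the plant is
\begin{equation}\label{EL}
M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F(\dot q)+d(t)=\sat(u),\qquad q\in\R^n.
\end{equation}
Here $\sat$ clips $u_i$ to $[-\ol u_i,\ol u_i]$, with $\ol u_i>0$. We write $\ol u=(\ol u_1,\dots,\ol u_n)^\top$ and $\U=\prod_i[-\ol u_i,\ol u_i]$.

\emph{Property 1:} $M$ is symmetric and continuously differentiable, and $0<\ul MI\le M(q)\le\ol MI$.

\emph{Property 2:} $C,G,F$ are continuous, with $\norm C\le\ol C\norm{\dot q}$, $\norm G\le\ol G$ and $\norm F\le\ol F\norm{\dot q}$.

\emph{Property 3:} $\dot M-2C$ is skew-symmetric.

\emph{Assumption 1:} $d$ is measurable and $\norm{d(t)}\le\ol d$.

\emph{Assumption 2:} The reference $q_r$ has a Lipschitz derivative, with $\norm{\dot q_r}\le\ol q_{rd}$ and $\norm{\ddot q_r}\le\ol q_{rdd}$.

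Property~3 is not listed in \cite{KK}, but it holds for every EL system when $C$ is formed from the Christoffel symbols \cite{Ortega}. The input-to-state stability assumed in \cite{KK} is not needed.

Let $e=q-q_r$, $x=(e,\dot e)$ and $s=\dot e+\Gamma e$, where $\Gamma$ is symmetric positive definite with least eigenvalue $\ul\gamma$. The controller may use $\ol u$, a number $\kappa\ge\ol M/\ul M$, and the current values of $q,\dot q,q_r,\dot q_r$. Given $\varepsilon,t_c>0$, the objective is
\begin{equation}\label{goal}
\norm{x(t)}<\varepsilon\quad\text{and}\quad\norm{s(t)}<\varepsilon\qquad\forall\,t\ge t_c .
\end{equation}

\section{Main Result}
We first identify the torque that the deadline demands. We then design a controller that needs at most $\Lambda$ times this demand, and prove that the factor cannot be lowered in general.

\subsection{Feasibility Analysis}
From now on, unless stated otherwise, $y_1,y_2$ are given by \eqref{y} with $(e_0,\dot e_0)=x(0)$ and $T=t_c$. The \emph{inertial demand} on joint $i$ is
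\begin{equation}\label{D}
D_i=\sup_q N\bigl([M(q)y_1]_i,[M(q)y_2]_i\bigr).
\end{equation}
The \emph{load bound} of joint $i$ at speed $v$ is
\begin{equation}\label{load}
\ell_i(v)=\sup\bigl|[\xi M(q)\ddot q_r(t)+C(q,w)w+G(q)+F(w)+d(t)]_i\bigr|,
\end{equation}
where the supremum is over $t\ge0$, $q\in\R^n$, $\norm w\le v$ and $\xi\in[0,1]$. Both can be estimated in advance:
\[
D_i\le\ol M\Bigl(\frac{4\norm{e_0}}{t_c^2}+\frac{3\norm{\dot e_0}}{t_c}\Bigr),\qquad
\ell_i(v)\le\ol M\ol q_{rdd}+\ol Cv^2+\ol G+\ol Fv+\ol d .
\]

Our lower bounds use only \emph{inertial plants}, meaning those with $M$ constant, $C=0$, $G=F=0$ and $q_r=0$:
\begin{equation}\label{inertial}
M\ddot e+d(t)=\sat(u),\qquad |d_i(t)|\le\ol d_i .
\end{equation}
These satisfy Properties 1--3 with $\ol C=0$, and $\ell_i(v)\le\ol d_i$.

\emph{Lemma 2:} Consider \eqref{inertial}, and suppose that $\ol u_i<D_i+\ol d_i$ for some $i$. Then there are $\varepsilon_0>0$ and an admissible piecewise constant disturbance, with at most one step, such that every input gives $\norm{x(t_c)}\ge\varepsilon_0$.

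\emph{Proof:} Let $(a,b)=([My_1]_i,[My_2]_i)$. If $D_i=0$, put $\psi=1$. Otherwise choose $\varsigma\in\{\pm1\}$ with $\varsigma b=|b|$, and put
\[
\theta_0=-\varsigma a/(2D_i)\in[-1,1],\qquad \psi(\theta)=\varsigma(\theta-\theta_0).
\]
In both cases $D_i\sgn\psi$ has moments $(a,b)$. Indeed, when $D_i>0$ its moments are $-2\varsigma D_i\theta_0=a$ and $\varsigma D_i(1-\theta_0^2)=b$, because $D_i^2-|b|D_i=a^2/4$.

Take $d_i=\ol d_i\sgn\psi$ and set the other entries of $d$ to zero. Since $\psi$ is affine, \eqref{moments} gives a constant $K>0$, independent of the input, such that
\[
D_i\int_{-1}^1|\psi|\,d\theta-K\norm{x(t_c)}
\le\int_{-1}^1\psi\,[M\ddot e]_i\,d\theta
\le(\ol u_i-\ol d_i)\int_{-1}^1|\psi|\,d\theta .
\]
This bounds $\norm{x(t_c)}$ away from zero. \hfill$\square$

Our sufficient condition has the same form. For a design parameter $\eta>0$, define
\begin{equation}\label{slack}
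\Delta(v)=\eta+\varepsilon\bigl(\ol M\norm\Gamma+\ol Cv\bigr),\qquad
v_0=\ol q_{rd}+\norm{\dot e_0}+\frac{2\norm{e_0}}{t_c}+\varepsilon .
\end{equation}
The \emph{feasibility condition} is
\begin{equation}\label{feas}
\ol u_i\ge\Lambda D_i+\ell_i(v_0)+\Delta(v_0),\qquad i=1,\dots,n .
\end{equation}

\emph{Remark 1:} The slack $\Delta(v_0)$ tends to zero with $\eta$ and $\varepsilon$, and reducing $\varepsilon$ only strengthens \eqref{goal}. Some dependence on $x(0)$ is unavoidable: in the proof of Lemma~2, the terminal error grows without bound when $x(0)\ne0$ is scaled up.

\emph{Remark 2:} The condition in \cite[Eq.~(9)]{KK} reads $u^*\ge\ol Ms^*/t_c+\ol M\ol\rho\sup_t\rho_0(x(t))$. There $u^*=\min_i\ol u_i$, the number $s^*$ bounds $\norm{s(0)}$, and $\rho_0\ge1$. The constant $\ol\rho$, defined after \cite[Eq.~(8)]{KK}, contains the torque bound itself and is at least $3u^*/\ul M$. As printed, the condition therefore implies $u^*\ge3u^*$. Remark~4 gives a version that can be satisfied.

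\subsection{Adaptive Multivariable Super-Twisting Control Design}
Let $p$ be the transient \eqref{plan} on $[0,t_c]$, extended by zero. Define the shifted error and the shifted sliding variable by
\begin{equation}\label{shift}
\tilde e=e-p,\qquad r=\dot{\tilde e}+\Gamma\tilde e ,
\end{equation}
and set
\begin{equation}\label{radii}
b_\Gamma=1+\frac{1+\norm\Gamma}{\ul\gamma},\qquad
\varpi=\frac{\varepsilon}{b_\Gamma},\qquad g=\frac{\varpi}{2\sqrt\kappa}.
\end{equation}
Choose any $\alpha\in(\frac12,1)$ and any $\gamma_{10},\gamma_{20},\sigma_0>0$, and let $\beta=2\alpha-1$. The control policy is
\begin{equation}\label{policy}
u=-\gamma_{10}\sigma^\alpha\lceil r\rfloor^\alpha+z,\qquad
\dot z=\gamma_{20}\,\sigma\Bigl\lceil\frac{\sat(u)-z}{\gamma_{10}}\Bigr\rfloor^{\beta/\alpha},\qquad z(0)\in\U .
\end{equation}
The adaptive gain is a barrier function with a cap $\ol\sigma\ge\sigma_0$:
\begin{equation}\label{gain}
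\sigma=\frac{\sigma_0g}{\max\{g-\norm r,\ \sigma_0g/\ol\sigma\}},\qquad
\text{where}\quad\gamma_{10}(\ol\sigma g)^\alpha\ge\frac{\norm{\ol u}^2}{\eta}.
\end{equation}
When no joint is saturated, $\dot z=-\gamma_{20}\sigma^{2\alpha}\lceil r\rfloor^\beta$. This is the generalized STA of \cite{Mei} with the gain scaling of \cite{KK}.

A \emph{reset} occurs when $\norm r$ reaches $\varpi$. After the $k$th reset, the controller sets $T_k=2^kt_c$ and runs through three stages, keeping $z$ continuous.
\begin{enumerate}
\item[(R1)] Use $r=\dot q$ in \eqref{policy}--\eqref{gain}, with the reset test suspended, until the first time $t_k$ at which $\norm{\dot q}\le g$.
\item[(R2)] Return to \eqref{shift} with a new transient. It starts at $p(t_k)=e(t_k)$ and obeys
\[
\dot p(t)=(1-\xi)\bigl(\dot q(t_k)-\dot q_r(t)\bigr),\qquad\xi=(t-t_k)/T_k\in[0,1].
\]
It ends at rest at a point $p_k$.
\item[(R3)] Continue $p$ by \eqref{plan} with initial data $(p_k,0)$ and horizon $(1+\norm{p_k})T_k$, and then by zero.
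\end{enumerate}
Within each stage the closed-loop vector field is continuous in the state, measurable in time and locally bounded, so solutions exist. All statements below apply to every maximal solution.

\emph{Lemma 3:} We always have $z\in\U$ and $\sigma_0\le\sigma\le\ol\sigma$. Moreover,
\begin{equation}\label{sector}
r^\top\sat(u)\le-\sum_i\ol u_i|r_i|+\eta\norm r\qquad\text{whenever }\norm r\ge g .
\end{equation}

\emph{Proof:} The bounds on $\sigma$ follow from \eqref{gain}. The derivative $\dot z_i$ is a nonnegative multiple of $\sat(u_i)-z_i$. It is thus nonpositive when $z_i>\ol u_i$ and nonnegative when $z_i<-\ol u_i$, so $z$ stays in $\U$.

Let $\norm r\ge g$. Then $\sigma=\ol\sigma$ and $u=z-Lr$, with $L=\gamma_{10}\ol\sigma^\alpha\norm r^{\alpha-1}$. Since $|z_i|\le\ol u_i$,
\[
r_i\sat(u_i)\le|r_i|\max\{-\ol u_i,\ \ol u_i-L|r_i|\}\le-\ol u_i|r_i|+\ol u_i^2/L .
\]
The last step uses $a(2\ol u_i-La)\le\ol u_i^2/L$ with $a=|r_i|$. Now sum over $i$, and note that $\norm{\ol u}^2/L\le\eta\norm r$ by \eqref{gain}. \hfill$\square$

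\subsection{Stability Analysis}
The next lemma shows that the feedback follows any transient whose torque fits within the limits with slack $\Delta$.

\emph{Lemma 4:} Let \eqref{shift}--\eqref{gain} be applied from time $t_0$, with a transient $p$ that has a locally Lipschitz derivative and satisfies $p(t_0)=e(t_0)$, $\dot p(t_0)=\dot e(t_0)$. Then
\begin{equation}\label{filter}
\norm{\tilde e(t)}+\norm{\dot{\tilde e}(t)}\le b_\Gamma\max_{[t_0,t]}\norm r .
\end{equation}
Suppose in addition that $\ddot q_r+\ddot p=\xi(t)\ddot q_r+a(t)$ with $\xi(t)\in[0,1]$, and that for some $v$, all $i$ and all $t\ge t_0$,
\begin{equation}\label{fits}
\norm{\dot q_r+\dot p}\le v-\varepsilon,\qquad
\sup_q|[M(q)a(t)]_i|+\ell_i(v)+\Delta(v)\le\ol u_i .
\end{equation}
Then the solution exists and satisfies $\norm{r(t)}\le\varpi/2$ for all $t\ge t_0$.

\emph{Proof:} Let $R=\max_{[t_0,t]}\norm r$. From $\dot{\tilde e}=-\Gamma\tilde e+r$ and $\tilde e(t_0)=0$ we obtain $\norm{\tilde e}\le R/\ul\gamma$ and $\norm{\dot{\tilde e}}\le R+\norm\Gamma R/\ul\gamma$. This proves \eqref{filter}.

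Let $[t_0,t')$ be the maximal interval on which the solution exists and $\norm r<\varpi$. On this interval $\norm r\le\varepsilon$ and $\norm{\dot{\tilde e}}\le\varepsilon$, so $\norm{\dot q}\le v$. By \eqref{EL},
\[
M\dot r=\sat(u)-\rho+M\Gamma\dot{\tilde e},\qquad
\rho=Ma+\xi M\ddot q_r+C\dot q+G+F+d .
\]
By \eqref{load} and \eqref{fits}, $|\rho_i|\le\ol u_i-\Delta(v)$. For $V=\frac12r^\top M(q)r$, Property~3 gives
\[
\dot V=r^\top\bigl(\sat(u)-\rho+M\Gamma\dot{\tilde e}+Cr\bigr).
\]
When $\norm r\ge g$, Lemma~3 therefore yields
\[
\dot V\le-\Delta(v)\sum_i|r_i|+\bigl(\eta+\varepsilon\ol M\norm\Gamma+\varepsilon\ol Cv\bigr)\norm r\le0 .
\]
Now $V(t_0)=0$, and $V>\frac12\ol Mg^2$ implies $\norm r>g$. Hence $V\le\frac12\ol Mg^2$ on $[t_0,t')$, and so $\norm r\le\sqrt\kappa\,g=\varpi/2$. By \eqref{filter} and Lemma~3, the state is bounded on bounded time intervals. Thus $t'=\infty$. \hfill$\square$

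\begin{theorem}\label{thm:main}
Let \eqref{EL} satisfy Properties 1--3 and Assumptions 1--2, and apply the controller of Section~3.2.
\begin{enumerate}
\item[(a)] If \eqref{feas} holds, then no reset occurs, $u$ is continuous, and
\[
\norm{x(t)}\le\varepsilon/2,\qquad\norm{s(t)}\le\varepsilon/2\qquad\forall\,t\ge t_c .
\]
\item[(b)] Let $v_\infty=\ol q_{rd}+2\varepsilon$. In place of \eqref{feas}, suppose that $w^\top F(w)\ge0$ for all $w$ and that
\[
\delta:=\min_i\bigl(\ol u_i-\ell_i(v_\infty)\bigr)-\Delta(v_\infty)>0 .
\]
Let $k^*$ be the least integer $k\ge1$ with
\begin{equation}\label{kstar}
2^kt_c\ge\max\Bigl\{2/\varepsilon,\ \ol Mv_\infty/\delta,\ \sqrt{\Lambda\ol M/\delta}\Bigr\}.
\end{equation}
Then, for every initial state, at most $k^*$ resets occur, and $\norm x<\varepsilon$ and $\norm s<\varepsilon$ hold from some finite time on.
\end{enumerate}
In both cases the solution exists on $[0,\infty)$, and $x$, $z$, $\sigma$ and $u$ are bounded.
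\end{theorem}

\emph{Proof: Case (a).} Apply Lemma~4 with $t_0=0$, $\xi=1$, $a=\ddot p$ and $v=v_0$. Lemma~1 gives $\norm{\dot q_r+\dot p}\le v_0-\varepsilon$. Taking $w^\top$ in \eqref{planbounds} to be the $i$th row of $M(q)$ gives $|[M(q)\ddot p]_i|\le\Lambda D_i$. Thus \eqref{feas} implies \eqref{fits}, and $\norm r\le\varpi/2$ for all $t\ge0$.

Consequently no reset occurs, and $u$ is continuous because $r$, $\sigma$ and $z$ are. For $t\ge t_c$ we have $\tilde e=e$ and $r=s$. The stated bounds follow from \eqref{filter} and $\varpi\le\varepsilon$.

\emph{Case (b).} We first show that (R1) always ends. Taking $\xi=0$ and $w=0$ in \eqref{load} gives $|G_i+d_i|\le\ell_i(v_\infty)$. While $\norm{\dot q}>g$, Property~3 and Lemma~3 then give
\[
\frac{d}{dt}\Bigl(\frac12\dot q^\top M\dot q\Bigr)
=\dot q^\top\bigl(\sat(u)-G-F-d\bigr)\le-\delta\norm{\dot q}\le-\delta g .
\]
So (R1) lasts a finite time, during which $\dot q$ is bounded. Outside (R1) we have $\norm r\le\varpi$, and \eqref{filter} excludes finite escape.

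Suppose that reset number $k=k^*$ occurs. We check \eqref{fits} with $t_0=t_k$ and $v=v_\infty$. The new transient matches $e$ and $\dot e$ at $t_k$. During (R2),
\[
\dot q_r+\dot p=\xi\dot q_r+(1-\xi)\dot q(t_k),\qquad
\ddot q_r+\ddot p=\xi\ddot q_r+a,\qquad a=\frac{\dot q_r-\dot q(t_k)}{T_k}.
\]
Since $\norm{\dot q(t_k)}\le g\le\varepsilon$, we get $\norm{\dot q_r+\dot p}\le v_\infty-\varepsilon$ and $\norm a\le v_\infty/T_k$. During (R3), take $\xi=1$ and $a=\ddot p$. Since $N(0,b)=|b|$, Lemma~1 gives
\[
\norm{\dot p}\le\frac2{T_k},\qquad
\norm a\le\frac{4\Lambda\norm{p_k}}{(1+\norm{p_k})^2T_k^2}\le\frac{\Lambda}{T_k^2}.
\]
By \eqref{kstar}, both stages satisfy $\norm{\dot q_r+\dot p}\le v_\infty-\varepsilon$ and $\ol M\norm a\le\delta$. Hence \eqref{fits} holds, and Lemma~4 excludes another reset.

There is therefore a last transient, along which $\norm r<\varpi$ forever. This transient vanishes after a finite time. From then on $\norm s=\norm r<\varepsilon$, and $\norm x<\varepsilon$ by \eqref{filter}. In both cases, boundedness of the signals follows from these estimates and Lemma~3. \hfill$\square$

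\emph{Remark 3:} In two situations another transient lowers the coefficient to $1$, which matches Lemma~2. Both use the bang--bang function from the proof of that lemma, which has moments $(a,b)$ and amplitude $N(a,b)$. If $e_0$ and $\dot e_0$ are collinear, write $y_1=aw$ and $y_2=bw$, and let $\ddot p$ be this function times $w$. If $M$ is constant and known, let $[M\ddot p]_i$ be this function for $(a,b)=([My_1]_i,[My_2]_i)$. In each case $|[M\ddot p]_i|\le D_i$, and Lemma~4 applies with $v=\ol q_{rd}+\sup\norm{\dot p}+\varepsilon$.

\emph{Remark 4:} If only $s$ must be small, as in \cite{KK}, one may also define $p$ by $\dot p+\Gamma p=\max\{1-t/t_c,0\}\,s(0)$ with $p(0)=e_0$. With $v$ as in Remark~3, Lemma~4 gives $\norm{s(t)}<\varepsilon$ for all $t\ge t_c$, without resets, provided that
\[
\ol u_i\ge\ol M\norm{s(0)}/t_c+\ol M\norm\Gamma\sup\norm{\dot p}+\ell_i(v)+\Delta(v),\qquad i=1,\dots,n .
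\]
This has the shape of the condition in \cite{KK}, but its right-hand side contains neither the torque limit nor the closed-loop trajectory.

\emph{Remark 5:} No relation between $\gamma_{10}$ and $\gamma_{20}$ is needed, because the proof uses only the fact that $z\in\U$. The accuracy guarantee comes from the barrier gain, whose cap $\ol\sigma$ must grow as $\eta$ and $\varepsilon$ decrease.

\subsection{Optimality of the Constant}
In view of Remark~3, one might try to identify $M$ online and then use the coefficient $1$. We now show that this cannot be done.

\emph{Definition 2:} A \emph{causal controller} is a deterministic rule that generates $u$ from the past and present values of $x$. It may be dynamic, discontinuous or hybrid. We use only two features of such a rule. First, whether a pair $(x,u)$ obeys the rule on $[0,t]$ depends only on that pair on $[0,t]$. Second, for each plant under consideration, closed-loop solutions exist and each can be continued to $[0,\infty)$.

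For $n\ge4$, let
\begin{equation}\label{Ln}
\Lambda_n=\frac{1+c}{\frac12+J\sec\frac{\pi}{2(n-1)}} .
\end{equation}
This sequence increases from $\Lambda_4\approx1.109$. By \eqref{J}, $\Lambda_n=\Lambda-O(n^{-2})$.

\begin{theorem}\label{thm:lower}
Fix $n\ge4$, torque limits $\ol u$, a time $t_c>0$, a symmetric positive definite matrix $M_0$, a tolerance $\chi>0$ and a coefficient $0<\lambda<\Lambda_n$. Then there are an initial state $x(0)$, disturbance bounds $\ol d_i$ and constants $\Delta_0,\varepsilon_0,\gamma_0>0$ with the following property. For every causal controller, even one that knows all these data, there is an inertial plant \eqref{inertial} with
\begin{equation}\label{class}
\norm{M-M_0}\le\chi,\qquad \ol u_i\ge\lambda D_i+\ol d_i+\Delta_0\quad(i=1,\dots,n),
\end{equation}
that has a closed-loop solution with $\norm{x(t_c)}\ge\varepsilon_0$. If $\Gamma=\gamma I$ with $\gamma\ge\gamma_0$, this solution also has $\sup_{t\ge t_c}\norm{s(t)}\ge\varepsilon_0/10$.
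\end{theorem}

\emph{Proof:} We choose an initial state for which the nominal plant can meet the deadline only by leaving the plane spanned by $e_0$ and $\dot e_0$. Any such excursion puts momentum into the last joint of a nearby plant, where a load step prevents its removal.

\emph{Step 1: The initial state.} Fix $\lambda'\in(\lambda,\Lambda_n)$. Let $m=n-1$ and
\[
\nu_j=\Bigl(\cos\frac{(j-1)\pi}{m},\ \sin\frac{(j-1)\pi}{m}\Bigr),\qquad j=1,\dots,m .
\]
The map \eqref{y} is invertible, so we can choose $x(0)$ such that
\begin{equation}\label{x0}
\bigl([M_0y_1]_j,[M_0y_2]_j\bigr)=\frac{\ol u_j\,\nu_j}{\lambda'N(\nu_j)}\quad(j\le m),\qquad
[M_0y_1]_n=[M_0y_2]_n=0 .
\end{equation}
Since $\nu_1,\nu_2$ are linearly independent, so are $y_1,y_2$. Let $Y$ be their span. Every constant matrix $M$ that agrees with $M_0$ on $Y$ has
\begin{equation}\label{Dvalues}
D_j=\ol u_j/\lambda'\quad(j\le m),\qquad D_n=0 .
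\end{equation}

\emph{Step 2: Motion within $Y$ is too slow.} We claim that there is $\mu>0$ such that every trajectory of the nominal plant $M_0\ddot e=\sat(u)$ from $x(0)$ satisfies
\begin{equation}\label{dichotomy}
\norm{x(t_c)}\ge\mu\qquad\text{or}\qquad\max_{0\le t\le t_c}\operatorname{dist}(\dot e(t),Y)\ge\mu .
\end{equation}
Suppose not. The $\U$-valued inputs form a weakly compact subset of $L^2$ on $[0,t_c]$, and weak convergence of inputs gives pointwise convergence of $x$. A limiting trajectory therefore has $x(t_c)=0$ and $\dot e(t)\in Y$ for all $t\in[0,t_c]$. Write $\ddot e=f_1y_1+f_2y_2$ and $f=(f_1,f_2)$. By \eqref{moments}, \eqref{x0} and the torque limits,
\[
\int_{-1}^1f_1\,d\theta=\int_{-1}^1\theta f_2\,d\theta=1,\qquad
|\nu_j\cdot f|\le\lambda'N(\nu_j)\quad(j\le m).
\]

The $2m$ unit vectors $\pm\nu_j$ are spaced by the angle $\pi/m$ and include $(\pm1,0)$. For each $\theta$, write $(c,\theta)=a\nu+a'\nu'$, where $a,a'\ge0$ and $\nu,\nu'$ are adjacent among these vectors. Projecting onto their bisector gives $(a+a')\cos\frac\pi{2m}\le\sqrt{c^2+\theta^2}$. Their second entries do not have opposite signs, so $a|[\nu]_2|+a'|[\nu']_2|=|\theta|$. Consequently
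\[
cf_1+\theta f_2\le\lambda'\bigl(aN(\nu)+a'N(\nu')\bigr)
\le\frac{\lambda'}2\Bigl(|\theta|+\sqrt{c^2+\theta^2}\,\sec\frac{\pi}{2m}\Bigr).
\]
Integrating over $[-1,1]$ gives $1+c\le\lambda'\bigl(\frac12+J\sec\frac\pi{2m}\bigr)$. This says $\lambda'\ge\Lambda_n$, a contradiction.

\emph{Step 3: Nearby plants.} Let $b$ be the $n$th coordinate vector and let $h=M_0b/(b^\top M_0b)$. Then $h^\top b=1$, and $h\perp Y$ by \eqref{x0}. For a unit vector $w\perp Y$, set
\[
E_w=wh^\top+hw^\top-(w^\top b)hh^\top .
\]
This matrix is symmetric and vanishes on $Y$. It satisfies $E_wb=w$ and $\norm{E_w}\le H:=2\norm h+\norm h^2$.

Let $\omega=\frac12(1-\lambda/\lambda')\min_i\ol u_i$. Decreasing $\chi$ if necessary, assume that $\chi\norm{M_0^{-1}}\norm{\ol u}\le\omega$. Then $\chi\norm{M_0^{-1}}\le\frac12$, so $M_w=M_0+(\chi/H)E_w$ is positive definite. Define
\[
\Delta_0=\min\Bigl\{\omega,\frac{\chi\mu}{2Ht_c}\Bigr\},\qquad
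\varepsilon_0=\min\Bigl\{\mu,\frac{\chi\mu}{2H(\norm{M_0}+\chi)}\Bigr\}.
\]
Take $\ol d_j=\omega$ for $j\le m$, and $\ol d_n=\ol u_n-\Delta_0\ge\omega$. By \eqref{Dvalues}, the matrix $M_0$ and all the matrices $M_w$ satisfy \eqref{class}. None of these choices depends on the controller.

\emph{Step 4: The load step.} Given a controller, take a closed-loop solution for $M=M_0$ and $d=0$. If $\norm{x(t_c)}\ge\mu$, this plant proves the first assertion. Otherwise \eqref{dichotomy} provides $t_*\le t_c$ and a unit vector $w\perp Y$ with $|w^\top\dot e(t_*)|\ge\mu$. We have
\[
[M_w\dot e]_n=[M_0\dot e]_n+(\chi/H)\,w^\top\dot e .
\]
Replacing $w$ by $-w$ if necessary, we obtain a sign $\varsigma\in\{\pm1\}$ with $\varsigma[M_w\dot e(t_*)]_n\ge\chi\mu/H$.

Consider the plant with mass matrix $M_w$ and disturbance
\[
d(t)=\begin{cases}(M_0-M_w)\ddot e(t),&t\le t_*,\\ -\varsigma\,\ol d_n\,b,&t>t_*,\end{cases}
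\]
where $\ddot e$ is taken from the nominal solution. This is a fixed function of time. It is admissible, since $\norm d\le\chi\norm{M_0^{-1}}\norm{\ol u}\le\omega$ on $[0,t_*]$. On that interval $M_w\ddot e+d=M_0\ddot e=\sat(u)$, so the nominal solution is also a closed-loop solution of the new plant.

Continue it as a solution of the new plant. For $t>t_*$, whatever the input,
\[
\varsigma[M_w\ddot e]_n=\varsigma\sat(u_n)+\ol d_n\ge-\Delta_0 .
\]
Hence $\varsigma[M_w\dot e(t_c)]_n\ge\chi\mu/H-\Delta_0t_c\ge\chi\mu/(2H)$, which gives $\norm{x(t_c)}\ge\varepsilon_0$.

\emph{Step 5: The sliding variable.} All the plants above satisfy $\norm{\ddot e}\le A:=4\norm{M_0^{-1}}\norm{\ol u}$. Let $\gamma\ge\gamma_0:=\max\{1,8A/\varepsilon_0\}$ and $S=\sup_{t\ge t_c}\norm{s(t)}$. Integrating $\dot s=\ddot e+\gamma\dot e$ over $[t_c,t_c+1/\gamma]$ gives $\norm{\dot e(t_c)}\le2S+2A/\gamma$. Since $\gamma e=s-\dot e$ and $\gamma\ge1$, we also have $\norm{e(t_c)}\le3S+2A/\gamma$. Thus $\varepsilon_0\le5S+4A/\gamma\le5S+\varepsilon_0/2$, and $S\ge\varepsilon_0/10$. \hfill$\square$

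\emph{Remark 6:} The two theorems match in the following sense. Call $\lambda>0$ \emph{attainable} in dimension $n$ if, for all $\ol u$, $t_c$, $x(0)$, $\Gamma$, $\ul M$, $\ol M$ and all $\varepsilon,\Delta_0>0$, a single causal controller achieves \eqref{goal} for every inertial plant within these mass bounds that satisfies $\ol u_i\ge\lambda D_i+\ol d_i+\Delta_0$ for all $i$. Theorem~\ref{thm:main}(a), with design parameters small enough that $\Delta\le\Delta_0$, shows that $\Lambda$ is attainable for every $n$. Theorem~\ref{thm:lower} shows that no $\lambda<\Lambda_n$ is attainable in dimension $n\ge4$. Hence \emph{$\Lambda$ is the smallest coefficient attainable in all dimensions}. By Step~5, this remains true if \eqref{goal} is weakened to the bound on $s$ alone, which is the objective of \cite{KK}.

\section{Results and Discussion}
The numbers in this section are evaluations of the formulas above. No simulations or experiments are reported.

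\subsection{Quantitative Comparisons}
Table~\ref{tab:bounds} lists the lower bound \eqref{Ln}. For seven joints, the number in the experiments of \cite{KK}, the coefficient $\Lambda$ is within $2.3\%$ of the best attainable one.

\begin{table}[h]
\centering
\caption{Lower bounds on the attainable coefficient, rounded down.}
\label{tab:bounds}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$n$ & 4 & 5 & 7 & 10 & 20 & $\infty$\\ \hline
$\Lambda_n$ & 1.109 & 1.158 & 1.193 & 1.208 & 1.217 & 1.2204\\ \hline
\end{tabular}
\end{table}

The shape of the transient matters. The usual cubic polynomial has $\ddot p=\frac12y_1+\frac32\theta y_2$. Its coefficient is $5/3$, because $\frac12|a|+\frac32|b|\le\frac53N(a,b)$, with equality at $(a,b)=(3,4)$.

Treating the joints separately matters as well. Consider an inertial plant with a heavy, strong first joint and a light, weak second joint:
\[
M=\operatorname{diag}(\kappa,1),\quad\ol u=(\kappa,1),\quad\ol d_i=\ol u_i/2,\quad e_0=(1,0),\quad\dot e_0=(0,1),\quad\Gamma=I,
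\]
where $\kappa\ge1$. Here $D_1=4\kappa/t_c^2$ and $D_2=(1+\sqrt2)/t_c$. For small $\varepsilon$, Lemma~2 excludes every deadline $t_c\le4.82$. For small $\varepsilon$ and $\eta$, Theorem~\ref{thm:main}(a) certifies every $t_c\ge5.90$, whatever the value of $\kappa$. Lemma~4 with the cubic transient requires $t_c>8$. The first term of the condition in \cite{KK} alone requires $t_c\ge\sqrt2\,\kappa$, which exceeds $141$ when $\kappa=100$.

\subsection{Limitations}
The optimality statement concerns the coefficient of $D_i$, and it is proved on plants with constant inertia. For a particular nonlinear arm, the suprema in \eqref{D} and \eqref{load} may be conservative. For fixed $n\ge4$ we locate the best coefficient only within $[\Lambda_n,\Lambda]$, and for $n=2,3$ only within $[1,\Lambda]$. For $n=1$ it equals $1$, by Lemma~2 and Remark~3. The analysis assumes continuous, noise-free measurement of position and velocity.

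\section{Conclusion}
A saturated super-twisting controller with bounded gain brings the full tracking error of an unknown EL system below a prescribed bound by a prescribed time. It suffices that each actuator covers its load bound, $\Lambda=1.2204\ldots$ times its inertial demand, and an arbitrarily small slack. No deterministic causal controller achieves a smaller coefficient in all dimensions, however small the uncertainty in the mass matrix. If the deadline is missed, dissipative friction and a positive torque margin ensure recovery after a bounded number of resets. The exact coefficient for each fixed $n\ge2$ remains open.

\end{document}
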